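# The Sharp Constant in Distributed Covariance Matrix Estimation Under Communication Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents hold disjoint coordinates of $m$ samples of a sub-Gaussian vector, and each sends one short message to a server that estimates the covariance matrix. Earlier work determines the minimax error up to logarithmic factors. We determine it up to a factor $1+o(1)$ in the regime where the error is small and communication is the bottleneck. In operator norm the result is uniform over both dimensions and over the ratio of the budgets. In high dimension the error is $\sigma^2(\sqrt{d_1}+\sqrt{d_2})/\sqrt J$, where $J$ is an explicit effective sample size. We also treat the Frobenius norm and any number of identical agents. The lower bound rests on a structural fact: after a noisy copy of the data is revealed, the observed information of every protocol is bounded by a matrix that does not depend on the parameter, up to an error of small nuclear norm.

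## 1. Introduction

The sample covariance of $m$ independent copies of a $\sigma$-sub-Gaussian vector in $\mathbb R^d$ has operator norm error $O(\sigma^2\sqrt{d/m})$ when $m\ge d$ (Vershynin, 2018). To compute it, one needs all coordinates of a sample in one place. In the *feature-split* setting, different agents record different coordinates, and every cross-covariance must be learned through communication.

Rahmani et al. (2024) formulated this problem for two agents, where Agent $k$ holds $d_k$ coordinates and sends $B_k$ bits to a server. We ask exactly how many centralized samples these bits are worth, and which scheme realizes that value.

**Prior works:** Estimation from separately compressed sources goes back to Zhang & Berger (1988) and is surveyed by Han & Amari (1998). For a scalar Gaussian correlation, when the estimator sees one of the two sources in full, the optimal mean squared error is $(1+o(1))/(2B\ln2)$ (Hadar & Shayevitz, 2019; Hadar et al., 2019).

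For matrices, the cross-covariance term in the main lower bound of Rahmani et al. (2024, Theorem 4.1) is $\frac{\sigma^2}{32}\sqrt{d_1d_2/(2B_{\min})}$, and they give a scheme within a logarithmic factor in homogeneous settings. The strongest earlier result we know is due to Rahmani et al. (2025). Using a conditional strong data processing inequality, they show that operator norm error $\varepsilon$ takes $B_k=\widetilde\Theta(\sigma^4dd_k/\varepsilon^2)$ bits. They also treat several agents and interaction. Tan & Han (2026) adapt that method to sparse cross-covariances. All these matrix results leave constant and logarithmic gaps.

**Our contributions:**

- We prove a lower bound with the optimal leading constant, in operator and Frobenius norm. It holds for all dimensions and sample sizes, even with shared randomness.
- We give a scheme that attains this constant over the whole sub-Gaussian class. With enough samples it works in the exact model of Rahmani et al. (2024), with deterministic encoders and a positive semidefinite output.
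- We extend both results to any number of identical agents.

For example, when $d_1=d_2\to\infty$ and $B_1=B_2=B$, the true coefficient of $\sigma^2\sqrt{d_1d_2/B}$ is $2.6617\ldots$, whereas the 2024 lower bound gives about $0.022$.

Sections 2 and 3 set up the problem, and Section 4 states the results. Section 5 collects tools. Section 6 proves the lower bound, Section 7 presents the scheme, and Section 8 concludes.

## 2. Notations

We write $\|\cdot\|_{\mathsf{op}}$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\mathsf{dist}$ stands for $\mathsf{op}$ or $\mathsf F$. The Euclidean norm is $|\cdot|$. For matrices, $\langle A,B\rangle=\operatorname{tr}A^\top B$. A symmetric matrix has positive and negative parts $A_\pm\succeq0$.

The $d$ coordinates are partitioned into blocks of sizes $d_1,\dots,d_K$. Let $\mathbb H$ be the space of symmetric $d\times d$ matrices whose diagonal blocks vanish. Its dimension is $N=\sum_{k<l}d_kd_l$. We take the free entries above the diagonal as orthonormal coordinates, so that $|H|=\|H\|_{\mathsf F}/\sqrt2$. Quadratic forms on $\mathbb H$ are identified with symmetric $N\times N$ matrices, whose trace we denote by $\operatorname{Tr}$.

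## 3. Problem Formulation

Let $\mathcal P$ be the class of laws of centered vectors $Z\in\mathbb R^d$ with $\mathbb Ee^{\langle v,Z\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$. The covariance $C$ of such a vector satisfies $C\preceq\sigma^2I$. Agent $k$ sees block $k$ of $m$ independent samples and sends a message $M_k$ with at most $2^{B_k}$ values. The server computes $\widehat C$ from $M=(M_1,\dots,M_K)$. Throughout, we are in one of two configurations.

- **Two agents**, with arbitrary $d_1,d_2,B_1,B_2$. As in Rahmani et al. (2024), $\widehat C$ must be positive semidefinite.
- **$K\ge3$ identical agents**, with equal $d_k$ and equal $B_k$. Here we only require $\widehat C$ to be symmetric.

The minimax error is
$$\mathcal M_{\mathsf{dist}}=\inf\ \sup_{\mathcal P}\ \mathbb E\|\widehat C-C\|_{\mathsf{dist}},$$
where the infimum is over deterministic encoders and decoders. We write $\mathcal M^{\mathsf{sh}}_{\mathsf{dist}}$ when all parties may share randomness that is independent of the data.

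## 4. Main Results

Put $\beta_k=(2\ln2)B_k/d_k$, and number the agents so that $\beta_1\le\beta_2$. Define the *effective sample size*
$$J=\max_{n>0}\ n\,(1-e^{-\beta_1/n})(1-e^{-\beta_2/n}).\tag{1}$$
Let $G$ be a standard Gaussian vector in $\mathbb H$, and set $g_{\mathsf{dist}}=\mathbb E\|G\|_{\mathsf{dist}}$. For two agents, $g_{\mathsf{op}}$ is the expected norm of a $d_1\times d_2$ standard Gaussian matrix. In both configurations $g_{\mathsf{op}}\asymp\sqrt d$ and $g_{\mathsf F}\asymp\sqrt N$.

### 4.1. The Lower Bound

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there is $L$, depending only on $\epsilon$, such that the following holds. If $J\ge Ld$, then for every $m$ and both norms,*
$$\mathcal M_{\mathsf{dist}}\ \ge\ \mathcal M^{\mathsf{sh}}_{\mathsf{dist}}\ \ge\ (1-\epsilon)\,\frac{\sigma^2g_{\mathsf{dist}}}{\sqrt J}.$$

The hypothesis $J\ge Ld$ says only that $\sigma^2g_{\mathsf{op}}/\sqrt J$ is a small fraction of $\sigma^2$.

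To prove the theorem, we realize Gaussian data as the endpoint of a continuous path. The correlation between the agents is inserted during a short random time window, and the server is told the position of the path at the start of that window. A message with few bits cannot change its statistical description much during a typical short window. It follows that the curvature of the log-posterior is bounded by an almost constant matrix of normalized trace about $J$. Such a posterior is essentially at least as spread out as the corresponding Gaussian.

### 4.2. The Achievable Scheme

The agents reduce their data to slightly fewer than $n_*$ samples, where $n_*$ attains (1). They spend almost all their bits on simulating a Gaussian channel for these samples.

**Theorem 4.2.** *For every $\epsilon\in(0,1)$ there is $L$, depending only on $\epsilon$, such that $J\ge Ld$ implies*
$$\mathcal M^{\mathsf{sh}}_{\mathsf{op}}\le(1+\epsilon)\frac{\sigma^2g_{\mathsf{op}}}{\sqrt J}\quad\text{if }m\ge LJ,\qquad\quad \mathcal M_{\mathsf{op}}\le(1+\epsilon)\frac{\sigma^2g_{\mathsf{op}}}{\sqrt J}\quad\text{if }m\ge Ld^3J.$$
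*The same holds in Frobenius norm, with $L$ depending also on an upper bound for $d^2/N$.*

The two theorems and Lemma 5.2 give the following.

**Corollary 4.3 (Exact asymptotics).** *Let the parameters vary in any way such that $J/d\to\infty$ and $m/(d^3J)\to\infty$. Then $\mathcal M_{\mathsf{op}}\sim\sigma^2g_{\mathsf{op}}/\sqrt J$. If also $d\to\infty$, then for two agents*
$$\mathcal M_{\mathsf{op}}\sim\sigma^2\,\frac{\sqrt{d_1}+\sqrt{d_2}}{\sqrt J},$$
*and for any number $K\ge2$ of identical agents*
$$\mathcal M_{\mathsf{op}}\sim c_*\sigma^2\sqrt{\frac{d_1(d-d_1)}{B_1}},\qquad c_*=\Big(\frac2{\ln2}\min_{x>0}\frac{x}{(1-e^{-x})^2}\Big)^{1/2}=2.6617\ldots$$
*For $\mathcal M^{\mathsf{sh}}_{\mathsf{op}}$, the sample condition weakens to $m/J\to\infty$.*

**Remark 4.4.** As $B_2\to\infty$, $J$ increases to $\beta_1$, in agreement with the scalar constant of Hadar et al. (2019). When $\beta_1=\beta_2$, we have $J=0.4072\ldots\times\beta_1$, and the optimal rate is about $0.906$ bits per transmitted entry.

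## 5. Preliminaries

The three lemmas of this section are proved in Appendix A.

### 5.1. The Effective Sample Size

Let $f(x,y)=(1-e^{-x})(1-e^{-y})$, and let $x_0=1.2564\ldots$ be the positive root of $e^x=1+2x$.

**Lemma 5.1.**

(a) *We have $\beta_1/3\le J\le\beta_1$. If $0<a<1$ and $\beta_2\ge\beta_1/a^2$, then $J\ge(1-a)\beta_1$.*

(b) *The maximizer $n_*$ in (1) satisfies $\beta_1/n_*\le x_0\le\beta_2/n_*$.*

(c) *If $x_i,y_i\ge0$, $\sum x_i\le\beta_1$ and $\sum y_i\le\beta_2$, then $\sum f(x_i,y_i)\le J$.*

### 5.2. Norms of Gaussian Matrices

**Lemma 5.2.** *As $d\to\infty$, we have $g_{\mathsf{op}}\sim\sqrt{d_1}+\sqrt{d_2}$ for two agents and $g_{\mathsf{op}}\sim2\sqrt{d-d_1}$ for identical agents. Moreover, for every $a\in(0,1)$ there is $c_a>0$ with the following property. In every configuration there is an orthogonally invariant norm $h\le\|\cdot\|_{\mathsf{dist}}$ on symmetric matrices, with Lipschitz constant $\ell$ on $\mathbb H$, such that*
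$$\mathbb Eh(G)\ge(1-a)g_{\mathsf{dist}},\qquad c_a\,\ell\sqrt N\le g_{\mathsf{dist}}.$$

### 5.3. A Gaussian Comparison

Call a probability density $e^{-V}$ on a bounded open convex set *regular* if $V$ is $C^2$ and $(1+|\nabla V|^2+\|\nabla^2V\|_{\mathsf{op}})e^{-V}$ tends to zero at the boundary. Integration by parts then produces no boundary terms. In particular, $\mathbb E\nabla^2V=\mathbb E\nabla V\nabla V^\top\succeq0$.

The next lemma is a reversed and perturbed relative of the inequality of Hargé (2004). The use of $\nabla^2V$ as a Stein kernel in its proof follows Fathi (2019).

**Lemma 5.3.** *Let $\Theta$ have a regular density $e^{-V}$ on $\mathbb H$. Suppose that $\nabla^2V(\theta)\preceq\mathcal I+\mathcal R(\theta)$, where $\mathcal I\succeq\lambda I$ is constant and $\lambda>0$. Then every convex $\ell$-Lipschitz function $h$ satisfies*
$$\mathbb Eh(\Theta)\ge\mathbb Eh(\mathbb E\Theta+\mathcal I^{-1/2}G)-\frac\ell\lambda\sqrt{\mathbb E\|\mathcal R(\Theta)\|_*}.$$

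## 6. Proof of the Lower Bound

### 6.1. Proof of Theorem 4.1

We bound a Bayes risk, so we may fix the shared randomness and assume that the encoders are deterministic. Message values with a Lebesgue-null preimage are discarded. Fix $0<\tau\le a\le1/8$ and $R\ge1$. Implied constants in this section are absolute.

**One message along a Brownian path.** Let $(X_t)_{t\le1}$ be a standard Brownian motion in any dimension, and let a message be a function of $X_1$ with at most $e^{b/2}$ values. For $t<1$, let $u_t^j(x)$ be the probability that the message equals $j$, given $X_t=x$. With $j$ equal to the realized message, define
$$\mu_t=\nabla\ln u_t^j(X_t),\qquad D_t=-\nabla^2\ln u_t^j(X_t).$$
Let $A_t$ be $D_t$ with its eigenvalues clipped to $[-R,R]$.

The process $\mu_t$ is the Föllmer drift (see Lehec, 2013). The use of an entropy bound to control such a process at a typical time is familiar from stochastic localization (Eldan, 2020).

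**Lemma 6.1.** (a) *For $t<1$ we have $D_t\preceq I/(1-t)$ and*
$$\mathbb E[D_t\mid X_t]=\mathbb E[\mu_t\mu_t^\top\mid X_t]=\frac{\Lambda_t}{1-t},$$
*where $0\preceq\Lambda_t\prec I$ and $\operatorname{tr}\Lambda_t\le-\ln\det(I-\Lambda_t)\le b$.*

(b) *Let $s$ be uniform on $[0,a]$ and independent of the path, and let $t=s+\tau$. Then*
$$\mathbb E\|D_t\|_{\mathsf F}^2\le\frac{2b}a,\qquad\mathbb E|\mu_t-\mu_s|^2\le\frac{2b\tau}a,\qquad\mathbb E\|A_t-A_s\|_{\mathsf F}^2\le\frac{12Rb\tau}a.$$

The proof is in Appendix B.

**Inserting the correlation.** Fix $\Theta\in\mathbb H$ with $\|\Theta\|_{\mathsf{op}}\le\tau$, and take $s$ and $t$ as in Lemma 6.1(b). Given $s$, let $(\mathsf Z_r)_{r\le1}$ be a centered Gaussian process in $\mathbb R^{d\times m}$, started at zero, with independent columns and independent increments. Each column has instantaneous covariance $I+\Theta/\tau$ during $[s,t]$ and $I$ at all other times. The columns of $\mathsf Z_1$ are then independent $\mathcal N(0,I+\Theta)$ vectors, and we use them as the data.

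Call $(s,(\mathsf Z_r)_{r\le t})$ the *past*. The construction has three properties.

1. Each agent's block is a standard Brownian motion, whatever $\Theta$ is. Lemma 6.1 therefore applies to Agent $k$ with $b=d_k\beta_k$. We mark its objects with an index $k$.
2. The vector $\xi=(\mathsf Z_1-\mathsf Z_t)/\sqrt{1-t}$ is standard Gaussian and independent of the past. In particular, the messages are independent given the past.
3. The law of $(s,\mathsf Z_s)$ does not depend on $\Theta$.

Property 2 adapts the device of Hadar et al. (2019), who shift a correlation by means of common randomness. We reveal $\mathsf Y=(s,\mathsf Z_s,M)$ to the server. By Property 3, the likelihood of $\Theta$ is $p_\Theta=\mathbb P_\Theta(M\mid s,\mathsf Z_s)$. It is smooth and positive for $\|\Theta\|_{\mathsf{op}}<1-s$.

**Lemma 6.2.** *For $0<\delta\le a$ there are $\tau\le a$ and $L$, depending only on $a$ and $\delta$, such that the following holds when $J\ge Ld$. There is a form $\mathcal I_0$, depending only on $\mathsf Y$, such that for every $\|\Theta\|_{\mathsf{op}}\le\tau$,*
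$$-\nabla_\Theta^2\ln p_\Theta\preceq\mathcal I_0+\mathcal R(\Theta,\mathsf Y),\qquad\mathbb E_\Theta\|\mathcal R\|_*\le\delta NJ,\qquad\mathbb E_\Theta\operatorname{Tr}\mathcal I_0\le(1+O(a))NJ.$$

*Proof.* View $\mathbb R^{d\times m}$ as $\mathbb R^{dm}$, and write $\mathbf H=H\otimes I_m$. For symmetric $dm\times dm$ matrices $A$ and $B$, define a form on $\mathbb H$ by
$$(A\star B)[H]=\operatorname{tr}(\mathbf HA\mathbf HB).$$
This product is bilinear, and it is positive semidefinite when $A$ and $B$ are.

Let $A_{ij}$ be the $m\times m$ submatrix for coordinates $i$ and $j$. Let $\bar A_k$ be the sum of $A_{ii}$ over the coordinates $i$ of Agent $k$. If $B$ is block diagonal with respect to the agents, summing over the basis of $\mathbb H$ gives
$$\operatorname{Tr}(A\star B)=\sum_{k\ne l}\langle\bar A_k,\bar B_l\rangle.\tag{2}$$
Stack the vectors $\mu_{k,r}$ into $\mu_r$, and put $P_r=\mu_r\mu_r^\top$. Extend each agent's matrices by zeros. Write $D_k=D_{k,t}$, $D=\sum_kD_k$, $\Lambda_k=\Lambda_{k,t}$ and $N_k=d_k(d-d_k)$. Note that $\sum_kN_k=2N$.

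*Step 1: the observed information at time $t$.* Hold the message values fixed. Let $u_H(z)$ be their probability when the data equal $z$ plus independent $\mathcal N(0,(1-t)I+H)$ columns. Adding covariances gives
$$p_{\Theta+H}=\mathbb E_\Theta[u_H(\mathsf Z_t)\mid s,\mathsf Z_s].$$
The Hessian of the logarithm of a mixture equals the posterior mean of the log-Hessians plus the posterior covariance of the scores. Hence
$$-\nabla^2\ln p_\Theta\preceq\mathbb E_\Theta[\mathcal O\mid\mathsf Y],\qquad\mathcal O:=-\nabla_H^2\ln u_H(\mathsf Z_t)\big|_{H=0}.\tag{3}$$

By the heat equation, $\phi=\ln u_{\varepsilon H}$ satisfies
$$\partial_\varepsilon\phi=\tfrac12\operatorname{tr}(\mathbf H\nabla_z^2\phi)+\tfrac12\nabla_z\phi^\top\mathbf H\nabla_z\phi.$$
At $\varepsilon=0$, the function $\phi$ is a sum over the agents, so the first term vanishes for all $z$. At $z=\mathsf Z_t$, the gradient of $\partial_\varepsilon\phi$ is therefore $-D\mathbf H\mu_t$, and its Hessian is $D\mathbf HD$ plus a block diagonal matrix. Differentiating once more in $\varepsilon$ yields
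$$\mathcal O=P_t\star D-\tfrac12D\star D.\tag{4}$$

*Step 2: its expected trace.* By (2), Property 2 and Lemma 6.1(a),
$$\mathbb E[\operatorname{Tr}\mathcal O\mid\text{past}]=(1-t)^{-2}\sum_{k<l}\langle\bar\Lambda_k,\bar\Lambda_l\rangle.$$
Concavity of $\ln\det$ and Fischer's determinant inequality give
$$-\ln\det(I-\bar\Lambda_k/d_k)\le-d_k^{-1}\ln\det(I-\Lambda_k)\le\beta_k.$$
Thus $\bar\Lambda_k/d_k$ has eigenvalues $1-e^{-x_i}$ with $\sum x_i\le\beta_k$. Von Neumann's trace inequality and Lemma 5.1(c) now give $\langle\bar\Lambda_k,\bar\Lambda_l\rangle\le d_kd_lJ$. Hence
$$\mathbb E\operatorname{Tr}\mathcal O\le(1-2a)^{-2}NJ.\tag{5}$$

*Step 3: three estimates.* Let $\beta_{-k}=\max_{l\ne k}\beta_l$.

First consider $(P_t-D)\star D_k$. Its matrix is supported on $N_k$ coordinates. Its entries are $\langle(D_k)_{ii'},(P_t-D)_{jj'}\rangle$, where $i,i'$ belong to Agent $k$ and $j,j'$ do not. Differentiating the Gaussian kernel gives
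$$(1-t)(P_t-D)=\mathbb E[\xi\xi^\top-I\mid\text{past},M].$$
The rows $\xi_j$ and $\xi_{j'}$ are independent of $D_k$. By Jensen's inequality and the variance formula for Gaussian quadratic forms, each entry has second moment at most $2(3/4)^{-2}\,\mathbb E\|(D_k)_{ii'}\|_{\mathsf F}^2$. We sum over the entries, use $\|\cdot\|_*\le\sqrt{N_k}\|\cdot\|_{\mathsf F}$, and apply Lemma 6.1(b):
$$\mathbb E\|(P_t-D)\star D_k\|_*\le N_k\sqrt{8d\beta_k/a}.\tag{6}$$

Second, let $F$ be symmetric, supported on block $k$, and determined by the past and $M_k$. Positivity gives $\|P_t\star F\|_*\le\operatorname{Tr}(P_t\star(F_++F_-))$. We evaluate this trace with (2) and Property 2. We have $\|\bar\Lambda_l\|_{\mathsf{op}}\le d_l$ and $\|\bar\Lambda_l\|_{\mathsf F}\le d_l\sqrt{\beta_l}$, and every $A$ satisfies $\|\bar A_k\|_{\mathsf F}\le\sqrt{d_k}\|A\|_{\mathsf F}$. Therefore
$$\mathbb E\|P_t\star F\|_*\le2(d-d_k)\min\Big\{\mathbb E\|F\|_*,\ \sqrt{d_k\beta_{-k}}\;\mathbb E\|F\|_{\mathsf F}\Big\}.\tag{7}$$

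Third, let $A$ be symmetric and supported on block $k$, with $\|A\|_{\mathsf{op}}\le R$. Then
$$((P_t-P_s)\star A)[H]=\langle\mathbf H(\mu_t-\mu_s),\,A\mathbf H(\mu_t+\mu_s)\rangle.$$
The linear map that sends $H$ to block $k$ of $\mathbf Hv$ has squared Frobenius norm $d_k\sum_{l\ne k}|v_l|^2$. Cauchy–Schwarz and Lemma 6.1 give
$$\mathbb E\|(P_t-P_s)\star A\|_*\le4RN_k\beta_{-k}\sqrt{\tau/a}.\tag{8}$$

*Step 4: comparable budgets.* Suppose that $\beta:=\max_k\beta_k\le\beta_1/a^2$. Then $J\le\beta\le3J/a^2$. Put $\mathcal I_0=\frac12\sum_kP_s\star A_{k,s}$, which is a function of $\mathsf Y$. By (4),
$$2(\mathcal O-\mathcal I_0)=\sum_k\Big[(P_t-D)\star D_k+P_t\star(D_k-A_{k,t})+P_t\star(A_{k,t}-A_{k,s})+(P_t-P_s)\star A_{k,s}\Big].$$
Apply (6) to the first term, (7) to the middle two and (8) to the last. Since $\|D_k-A_{k,t}\|_*\le\|D_k\|_{\mathsf F}^2/R$, Lemma 6.1(b) gives
$$\mathbb E\|\mathcal O-\mathcal I_0\|_*\lesssim N\beta\Big(\sqrt{\frac d{a\beta}}+\frac1{aR}+R\sqrt{\frac\tau a}\Big).\tag{9}$$
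Choose $R\ge2$ large, then $\tau$ small, then $L$ large, so that this is at most $\delta NJ$. The lemma follows from (3) and (5), with $\mathcal R=\mathbb E_\Theta[\mathcal O-\mathcal I_0\mid\mathsf Y]$.

*Step 5: unequal budgets.* In the remaining case $K=2$ and $\beta_2>\beta_1/a^2$. Let $A$ be $(1-2a)^{-1}$ times the identity on block 2, so that $D_2\preceq A$. Put $\mathcal I_0=P_s\star A$. Since $D_k\star D_k=0$, (4) gives
$$\mathcal O=P_t\star D_2+(P_t-D)\star D_1\preceq\mathcal I_0+(P_t-P_s)\star A+(P_t-D)\star D_1.$$
By (8) and (6), the last two terms obey the bound (9) with $\beta_1$ in place of $\beta$. We let $\mathcal R$ be the conditional mean of their sum given $\mathsf Y$. Finally, Lemma 5.1(a) gives
$$\mathbb E\operatorname{Tr}\mathcal I_0=\frac{d_2\,\mathbb E|\mu_{1,s}|^2}{1-2a}\le\frac{N\beta_1}{(1-2a)^2}\le(1+O(a))NJ.\qquad\square$$

*Proof of Theorem 4.1.* Fix $\delta\le a$, and take $\tau$ and $L$ from Lemma 6.2.

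*The prior.* Let $\|\cdot\|_{(p)}$ be a Schatten norm of even order $p\ge\log_2d$. It lies between $\|\cdot\|_{\mathsf{op}}$ and $2\|\cdot\|_{\mathsf{op}}$. Give $\Theta\in\mathbb H$ the density
$$e^{-V_0(\theta)}\propto e^{-|\theta|^2/(2v)}\chi(\theta)^4,\qquad\chi(\theta)=\big(1-\|\theta\|_{(p)}^4/\tau^4\big)_+,\qquad v=c\tau^2/d.$$
This density is regular, and $V_0$ is convex. For a small absolute constant $c$, the law $\mathcal N(0,vI)$ gives probability at least $1/2$ to $\{\|\theta\|_{(p)}\le\tau/2\}$. The mean of $\chi^4$ under that law is therefore bounded below. Since $|\nabla\chi|\lesssim1/\tau$,
$$\mathbb E\|\nabla^2V_0\|_*=\mathbb E|\nabla V_0|^2\lesssim N/v+\tau^{-2}\lesssim Nd/\tau^2.$$
After increasing $L$, the left side is at most $\delta NJ$.

*The posterior.* The posterior density $e^{-V}$ of $\Theta$ given $\mathsf Y$ is regular. By Lemma 6.2, $\nabla^2V\preceq\mathcal I_0+\mathcal R'$, where $\mathcal R'=\mathcal R+\nabla^2V_0$ and $\mathbb E\|\mathcal R'\|_*\le2\delta NJ$. Since $\mathbb E[\nabla^2V\mid\mathsf Y]\succeq0$, it follows that $\mathbb E\operatorname{Tr}(\mathcal I_0)_-\le2\delta NJ$. Hence $\mathcal I=(\mathcal I_0)_++aJ\cdot I$ satisfies
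$$\nabla^2V\preceq\mathcal I+\mathcal R',\qquad\mathcal I\succeq aJ\cdot I,\qquad\mathbb E\operatorname{Tr}\mathcal I\le(1+O(a))NJ.$$
Take $h$ from Lemma 5.2, and let $\widehat\Theta$ be any symmetric matrix determined by $\mathsf Y$. Conditionally on $\mathsf Y$, apply Lemma 5.3 to $\theta\mapsto h(\theta-\widehat\Theta)$. A shift cannot decrease the expected norm of a symmetric random vector, so
$$\mathbb Eh(\Theta-\widehat\Theta)\ge\mathbb Eh(\mathcal I^{-1/2}G)-\frac{\ell\sqrt{2\delta NJ}}{aJ},\tag{10}$$
where $G$ is independent of $\mathsf Y$.

*Symmetrization.* The signed permutations that preserve the partition act orthogonally on $\mathbb H$ by conjugation. They preserve $h$ and the law of $G$. Averaging an operator $\mathcal T$ on $\mathbb H$ over this group gives $(\operatorname{Tr}\mathcal T/N)I$. Indeed, the sign changes remove the off-diagonal entries, and the permutations act transitively on the basis in both configurations. By convexity of $h$ and of $x^{-1/2}$,
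$$\mathbb Eh(\mathcal I^{-1/2}G)\ge\frac{\mathbb E\operatorname{Tr}\mathcal I^{-1/2}}N\,\mathbb Eh(G)\ge\Big(\frac{\mathbb E\operatorname{Tr}\mathcal I}N\Big)^{-1/2}\mathbb Eh(G).$$
Together with (10), this gives
$$\mathbb E\|\Theta-\widehat\Theta\|_{\mathsf{dist}}\ge\Big(1-O(a)-\frac{\sqrt{2\delta}}{a\,c_a}\Big)\frac{g_{\mathsf{dist}}}{\sqrt J}.$$
The laws $\mathcal N(0,\sigma^2(I+\Theta)/(1+\tau))$ belong to $\mathcal P$. Rescaling the data therefore gives the same bound on $\mathcal M^{\mathsf{sh}}_{\mathsf{dist}}$, multiplied by $\sigma^2/(1+\tau)$. Choose $a$ small in terms of $\epsilon$, and then choose $\delta$ small. $\square$

### 6.2. Comparison with Earlier Proof Methods

The strong data processing arguments of Rahmani et al. (2024; 2025) use one budget at a time. They therefore cannot separate $J$ from $\beta_1$. Step 2 uses both budgets at once.

A sharp bound on the Fisher information would not suffice either. Through the Bayesian Cramér–Rao inequality, it controls the squared Frobenius error. For large $d_1=d_2$, passing from that error to the operator norm yields only the scale $\sqrt{d_1/J}$, which is half the correct value. Lemma 6.2 controls the shape of the posterior, and this recovers the spectral edge.

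## 7. Statement of the Achievable Scheme and Proof of Theorem 4.2

Take $\sigma=1$ and fix $a\le1/8$. From now on, $o(\cdot)$ refers to $L\to\infty$ with $a$ fixed. Constants may depend on $a$, except in terms written $O(a)$.

By Lemma 5.1(a), we may lower $\beta_2$ to at most $\beta_1/a^2$, at the cost of a factor $1-a$ in $J$. By Lemma 5.1(b), the numbers $x_k=\beta_k/n_*$ then lie between two positive constants. Set
$$\kappa_k=1-e^{-x_k},\qquad n=\lfloor(1-a)n_*\rfloor,\qquad\rho=\sqrt{d/n}=o(1).$$
Then $n\asymp J$ and $n\kappa_1\kappa_2\ge(1-O(a))J$.

An error of expected operator norm $o(\rho)$ is negligible in both norms. For the Frobenius norm, this uses $\|\cdot\|_{\mathsf F}\le\sqrt d\|\cdot\|_{\mathsf{op}}$ and the bound on $d^2/N$. Our output will have operator norm at most 2, so events of probability $o(\rho)$ are also negligible.

We use the standard bounds for the sample covariance of $q\ge d$ independent copies of a centered $O(1)$-sub-Gaussian vector. Its operator norm error has mean $O(\sqrt{d/q})$, and exceeds $u\le1$ with probability at most $e^{O(d)-cqu^2}$ (Vershynin, 2018, Chapter 4).

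The following lemma is the usual channel simulation by rejection sampling (cf. Harsha et al., 2010).

**Lemma 7.1.** *Let $\kappa=1-e^{-x}$ and $\gamma>0$. Suppose that an agent holds $w\in\mathbb R^q$ with $|w|^2\le q$ and shares randomness with the server. Using $q(x/2+2\gamma)+1$ nats, it can give the server a vector whose law is within $O(e^{-cq})$ of $\mathcal N(\sqrt\kappa w,(1-\kappa)I)$ in total variation. The constants depend only on $\gamma$.*

*Proof.* Let $\lambda(v)$ be the density of the target law with respect to $\mathcal N(0,I)$. At $v=\sqrt\kappa w+\sqrt{1-\kappa}\,\xi$,
$$2\ln\lambda(v)=qx+\kappa(|w|^2-|\xi|^2)+2\sqrt{\kappa(1-\kappa)}\,\langle w,\xi\rangle.$$
Under the target law, therefore, $\lambda\le\lambda_0:=e^{q(x/2+\gamma)}$ except with probability $O(e^{-cq})$.

The parties share $\lceil\lambda_0e^{\gamma q}\rceil$ independent standard Gaussian vectors. The agent accepts each with probability $\min\{1,\lambda/\lambda_0\}$ and sends the first accepted index. An accepted vector has relative density proportional to $\min\{\lambda,\lambda_0\}$. For large $q$, the probability that none is accepted is at most $\exp(-e^{\gamma q}/2)$. $\square$

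**Self-covariance matrices.** Let $\mathsf Z$ be the data matrix and $\Sigma=\mathsf Z\mathsf Z^\top/m$. Following Rahmani et al. (2024), Agent $k$ sends the point $\widehat C_k$ nearest to $\Sigma_{kk}$ in an operator norm net. We use a $\rho^2$-net of $\{0\preceq A\preceq2I\}$, which costs $O(d_k^2\log(1/\rho))=o(nd_k)$ bits. Put $Q_k=\widehat C_k+aI$ if $K=2$, and $Q_k=(1+a)I$ otherwise. Let $Q=\operatorname{diag}(Q_k)$.

**Compression of the data.** Using a shared $m\times n$ standard Gaussian matrix $\Omega$, each agent computes its block $W_k$ of $W=\mathsf Z\Omega/\sqrt m$. It applies Lemma 7.1 to $w_k=Q_k^{-1/2}W_k$, with $q=nd_k$ and $\gamma=ax_k/8$. If the norm condition fails, it uses $w_k=0$. This takes at most $(1-a/2)B_k+2$ bits, so the budget is respected.

Outside an event of probability $O(e^{-cn})$, both $\|\Sigma-C\|_{\mathsf{op}}$ and $\|WW^\top/n-\Sigma\|_{\mathsf{op}}$ are at most $a/4$. In that case $\Sigma_{kk}\preceq Q_k$ and $W_kW_k^\top/n\preceq Q_k$, so all norm conditions hold. As $K\le n$, we may analyze the scheme as if the server received exactly
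$$U_k=\sqrt{\kappa_k}\,Q_k^{-1/2}W_k+\sqrt{1-\kappa_k}\,\xi_k,$$
with independent standard Gaussian matrices $\xi_k$. Given the data, the $n$ columns of the stacked matrix $U$ are independent $\mathcal N(0,T)$ vectors, where
$$T_{kk}=\kappa_kQ_k^{-1/2}\Sigma_{kk}Q_k^{-1/2}+(1-\kappa_k)I,\qquad T_{kl}=\sqrt{\kappa_k\kappa_l}\,Q_k^{-1/2}\Sigma_{kl}Q_l^{-1/2}.$$

**Estimation at the server.** Let $S=UU^\top/n$. For $K\ge3$, put $\widehat T_{kl}=S_{kl}$. For $K=2$, put $\widehat T_{12}=\widehat T_{11}S_{11}^{-1}S_{12}$, where $\widehat T_{11}$ is $T_{11}$ with $\widehat C_1$ in place of $\Sigma_{11}$. Let $\widetilde C$ be the symmetric matrix with diagonal blocks $\widehat C_k$ and
$$\widetilde C_{kl}=Q_k^{1/2}\widehat T_{kl}Q_l^{1/2}/\sqrt{\kappa_k\kappa_l}\qquad(k<l).$$

- For the Frobenius loss, output the Frobenius projection of $\widetilde C$ onto $\{0\preceq A\preceq I\}$.
- For the operator loss with $K\ge3$, output $\widetilde C$.
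- For the operator loss with $K=2$, output $(\widetilde C+\alpha I)/(1+\alpha)$, where $\alpha=\max\{0,-\lambda_{\min}(\widetilde C)\}$.

An output of operator norm above 2 is replaced by zero. Neither this replacement nor the projection increases the corresponding loss.

*Proof of Theorem 4.2.* Add to the event above the condition $\|S-T\|_{\mathsf{op}}\le c_1$, for a small constant $c_1$. The resulting event still has probability $1-O(e^{-cn})$, and all expectations of errors below are restricted to it. We show that
$$\widetilde C-C=Q^{1/2}\Delta Q^{1/2}+F,\qquad\mathbb E\|\Delta\|_{\mathsf{dist}}\le\frac{(1+a)g_{\mathsf{dist}}}{\sqrt{n\kappa_1\kappa_2}},\qquad\mathbb E\|F\|_{\mathsf{op}}=o(\rho),\tag{11}$$
with $\Delta\in\mathbb H$. The matrix $F$ absorbs $\Sigma-C$ and all errors caused by the nets.

*Two agents.* Let $\Delta_{12}=(T_{11}S_{11}^{-1}S_{12}-T_{12})/\sqrt{\kappa_1\kappa_2}$. Gaussian regression gives $U_2=T_{21}T_{11}^{-1}U_1+T_{2|1}^{1/2}\xi'$, where $T_{2|1}\preceq T_{22}\preceq I$ and $\xi'$ is standard Gaussian and independent of $U_1$. Hence
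$$\sqrt{n\kappa_1\kappa_2}\,\Delta_{12}=T_{11}S_{11}^{-1/2}\,\big[(U_1U_1^\top)^{-1/2}U_1\xi'^\top\big]\,T_{2|1}^{1/2}.$$
The bracket is a $d_1\times d_2$ standard Gaussian matrix. Since $(1-\kappa_1)I\preceq T_{11}\preceq I$, a small $c_1$ ensures that $\|T_{11}S_{11}^{-1/2}\|_{\mathsf{op}}\le1+a$ and $\|\Delta\|_{\mathsf{op}}\le2$. This proves (11).

*Identical agents.* Here $T\preceq I$. The Bartlett decomposition gives
$$S=\tfrac1nT^{1/2}(\sqrt nI+\Gamma)(\sqrt nI+\Gamma)^\top T^{1/2}.$$
The matrix $\Gamma$ is lower triangular with independent entries. They are standard normal below the diagonal, and $\Gamma_{ii}$ has the law of $\chi_{n-i+1}-\sqrt n$.

As $q\to\infty$, $\chi_q-\sqrt q$ converges to $\mathcal N(0,1/2)$ in quadratic Wasserstein distance. Also $\sqrt n-\sqrt{n-d}\le\rho\sqrt d$. We can therefore couple $\Gamma+\Gamma^\top$, with expected operator norm error $o(\sqrt d)$, to a GOE matrix $\Xi$ with unit off-diagonal variance. Since $\mathbb E\|\Gamma\|_{\mathsf{op}}^2=O(d)$, we have $S-T=n^{-1/2}T^{1/2}\Xi T^{1/2}$ up to an expected error $o(\rho)$.

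Let $\sqrt{n\kappa_1\kappa_2}\,\Delta$ be the projection of $T^{1/2}\Xi T^{1/2}$ onto $\mathbb H$. Given the data, this projection is centered Gaussian, and its variance in direction $H$ is $\frac12\|T^{1/2}HT^{1/2}\|_{\mathsf F}^2\le|H|^2$. Adding an independent centered Gaussian turns it into $G$, so Jensen's inequality gives (11).

Since $\|Q\|_{\mathsf{op}}\le1+2a$, (11) shows that $\widetilde C$ has error at most $(1+O(a)+o(1))g_{\mathsf{dist}}/\sqrt J$.

*Positive semidefiniteness.* It remains to check that the correction by $\alpha$ preserves this bound when $K=2$. Conjugating $C$ by $\operatorname{diag}(I,-I)$ and averaging gives $\operatorname{diag}(C_{11},C_{22})\preceq(I+C)/2$. Thus $Q\preceq(I+C)/2+2aI$. With $\eta_1=\|\Delta\|_{\mathsf{op}}\le2$ and $\eta_2=\|F\|_{\mathsf{op}}+2a\eta_1$, we obtain
$$\pm(\widetilde C-C)\preceq\tfrac{\eta_1}2(I+C)+\eta_2I.$$
In particular, $\alpha\le\eta_1/2+\eta_2$. The matrix
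$$(1+\alpha)(\widehat C-C)=\widetilde C-C+\alpha(I-C)$$
therefore lies between $-(\eta_1+\eta_2)I$ and $(\eta_1+2\eta_2)I$. The loss is at most $(1+4a)\|\Delta\|_{\mathsf{op}}+2\|F\|_{\mathsf{op}}$.

Choosing $a$ small and then $L$ large proves the bounds on $\mathcal M^{\mathsf{sh}}_{\mathsf{dist}}$. Appendix C removes all randomness when $m\ge Ld^3J$. $\square$

## 8. Conclusion

When communication is the bottleneck, the agents' messages are worth $(1+o(1))J$ centralized Gaussian samples for the cross-covariance. This determines the leading term of the minimax error, uniformly in the dimensions for the operator norm.

Our results do not give the exact constant when $m\asymp J$ or $J\asymp d$. We also leave open whether deterministic encoders need the extra factor $d^3$ in the sample size, and whether a positive semidefinite output changes the operator norm constant for $K\ge3$.

## Impact Statement

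This work is theoretical. It gives a numerical benchmark for compression methods on feature-split data. The scheme uses exponentially large codebooks and is not intended as a practical algorithm.

## A. Proofs of the Preliminary Lemmas

### A.1. Proof of Lemma 5.1

For (a), the upper bound follows from $f(x,y)\le x$. The choice $n=\beta_1$ gives $J\ge(1-1/e)^2\beta_1\ge\beta_1/3$. If $\beta_2\ge\beta_1/a^2$, the choice $n=\beta_1/a$ gives $J\ge(1-a/2)(1-e^{-1/a})\beta_1\ge(1-a)\beta_1$.

For (b), let $\omega(x)=x/(e^x-1)$, which decreases strictly from 1 to 0. Differentiating (1) shows that $(x_*,y_*)=(\beta_1,\beta_2)/n_*$ satisfies $\omega(x_*)+\omega(y_*)=1$. Now use $\omega(x_0)=1/2$.

For (c), let $(\lambda_1,\lambda_2)=\nabla f(x_*,y_*)$. The last identity says that $f(x_*,y_*)=\lambda_1x_*+\lambda_2y_*$. The ratio $f(x,y)/(\lambda_1x+\lambda_2y)$ vanishes on the axes and tends to zero at the origin and at infinity. It is therefore maximized at an interior critical point, where
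$$\omega(x)+\omega(y)=1,\qquad\frac{e^y-1}{e^x-1}=\frac{\lambda_1}{\lambda_2}.$$
The first curve is strictly decreasing and the second is strictly increasing, so $(x_*,y_*)$ is their only common point. Hence $f(x,y)\le\lambda_1x+\lambda_2y$ everywhere. Summing gives $\sum f(x_i,y_i)\le\lambda_1\beta_1+\lambda_2\beta_2=J$. $\square$

### A.2. Proof of Lemma 5.2

For the Frobenius norm, take $h=\|\cdot\|_{\mathsf F}$. For the operator norm, let $h_r$ be the mean of the $r$ largest singular values. This is a norm, and its Lipschitz constant on $\mathbb H$ is at most $\sqrt{2/r}$.

Consider a sequence with $d\to\infty$ and either $r=1$ or $r=o(N/d)$. We claim that both $\mathbb Eh_r(G)$ and $g_{\mathsf{op}}$ have the stated asymptotics.

For two agents, the expected extreme singular values of the off-diagonal block lie between $|\sqrt{d_1}-\sqrt{d_2}|$ and $\sqrt{d_1}+\sqrt{d_2}$ (Davidson & Szarek, 2001). This proves the claim along subsequences with $\min_kd_k/d\to0$. Along subsequences where this ratio has a positive limit, the Marchenko–Pastur law supplies the lower bound.

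For identical agents, every row of $G$ has total variance $d-d_1\ge d/2$. Wigner's moment count gives the semicircle law for $G/\sqrt{d-d_1}$, which supplies the lower bound. The upper bound is $g_{\mathsf{op}}\le(2+\varepsilon)\sqrt{d-d_1}+O_\varepsilon(\sqrt{\ln d})$ for every $\varepsilon>0$ (Bandeira & van Handel, 2016, Theorem 1.1). The claim follows.

Now take $r=\lceil cN/d\rceil$. Suppose that no small $c>0$ gives $\mathbb Eh_r(G)\ge(1-a)g_{\mathsf{op}}$ in all configurations. Then there are counterexamples with $c\to0$, and they must have $r\ge2$. This forces $d\to\infty$ and $r=o(N/d)$, contradicting the claim. For a valid $c$, we have $\ell\sqrt N\le\sqrt{2d/c}$, and $g_{\mathsf{op}}\asymp\sqrt d$ completes the proof. $\square$

### A.3. Proof of Lemma 5.3

Substitute $X=\mathcal I^{1/2}(\Theta-\mathbb E\Theta)$. The Lipschitz constant becomes at most $\ell/\sqrt\lambda$, and the nuclear norm of the remainder becomes at most $\|\mathcal R\|_*/\lambda$. It therefore suffices to treat a centered $X$ with $\mathcal I=I$ and $\lambda=1$.

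First let $h$ be smooth, with $0\preceq\nabla^2h\preceq I/\gamma$. Subtracting an affine function does not change $\mathbb Eh(X)-\mathbb Eh(G)$, so assume that $\mathbb Eh(G)=0$ and $\mathbb E\nabla h(G)=0$. Define
$$h^{(r)}(x)=\mathbb Eh\big(rx+\sqrt{1-r^2}\,G\big),\qquad\psi=\int_0^1r^{-2}h^{(r)}\,dr.$$
By Taylor's theorem, $h^{(r)}$ and $\nabla h^{(r)}$ are $O(r^2(1+|x|^2))$. Also $0\preceq\nabla^2h^{(r)}\preceq r^2I/\gamma$. Hence $\psi$ is well defined, $0\preceq\nabla^2\psi\preceq I/\gamma$, and $\mathbb E\psi(G)=0$.

The Ornstein–Uhlenbeck equation $\langle x,\nabla h^{(r)}\rangle-\operatorname{Tr}\nabla^2h^{(r)}=r\partial_rh^{(r)}$ gives
$$\langle x,\nabla\psi\rangle-\operatorname{Tr}\nabla^2\psi-\psi=\int_0^1\partial_r(h^{(r)}/r)\,dr=h.$$
Let $S=\nabla V(X)$. Convexity and integration by parts give
$$\mathbb E\psi(S)\ge\mathbb E\big[\psi(X)+\langle\nabla\psi(X),S-X\rangle\big]=-\mathbb Eh(X).$$
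Next, let $S_r=\sqrt rS+\sqrt{1-r}\,G$, with $G$ independent of $X$. Integration by parts in both $X$ and $G$ gives
$$\frac d{dr}\mathbb E\psi(S_r)=\frac12\mathbb E\operatorname{Tr}\big[\nabla^2\psi(S_r)(\nabla^2V(X)-I)\big]\le\frac{\mathbb E\|\mathcal R\|_*}{2\gamma}.$$
The last two displays yield $\mathbb Eh(X)\ge\mathbb Eh(G)-\mathbb E\|\mathcal R\|_*/(2\gamma)$.

For a general $h$, the Moreau envelope $\inf_y\{h(y)+|x-y|^2/(2\gamma)\}$ is convex, has a $1/\gamma$-Lipschitz gradient, and lies between $h-\gamma\ell^2/2$ and $h$. Apply the smooth case to its mollifications and pass to the limit:
$$\mathbb Eh(X)\ge\mathbb Eh(G)-\frac{\mathbb E\|\mathcal R\|_*}{2\gamma}-\frac{\gamma\ell^2}2.$$
Optimizing over $\gamma$ finishes the proof. $\square$

## B. Proof of Lemma 6.1

Let $\mathcal F_t$ be generated by the message and the path up to time $t$, and put $\xi=(X_1-X_t)/\sqrt{1-t}$. Differentiating the Gaussian kernel gives
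$$\mu_t=\frac{\mathbb E[\xi\mid\mathcal F_t]}{\sqrt{1-t}},\qquad D_t=\frac{I-\operatorname{Cov}(\xi\mid\mathcal F_t)}{1-t}.$$
In particular, both have finite moments of all orders.

(a) By the law of total covariance, the stated identities hold with $I-\Lambda_t=\mathbb E[\operatorname{Cov}(\xi\mid\mathcal F_t)\mid X_t]$. Given $X_t=x$, the mutual information between $\xi$ and the message is at most $b/2$ nats. The Gaussian maximum entropy bound shows that it is at least $-\frac12\ln\det(I-\Lambda_t)$.

(b) For each fixed $j$, every spatial derivative of $u_t^j$, evaluated at $X_t$, is a martingale. By Bayes' rule, $\mu_t=\nabla u_t/u_t$ and $\mu_t\mu_t^\top-D_t=\nabla^2u_t/u_t$ are $\mathcal F_t$-martingales. Put $\eta(t)=\mathbb E|\mu_t|^2$. For deterministic $s<t$, it follows that
$$\mathbb E|\mu_t-\mu_s|^2=\eta(t)-\eta(s),\qquad\mathbb E[D_t-D_s\mid\mathcal F_s]=\operatorname{Cov}(\mu_t\mid\mathcal F_s).\tag{12}$$
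Each $u=u^j$ solves the backward heat equation, so
$$\big(\partial_t+\tfrac12\operatorname{tr}\nabla^2\big)\frac{|\nabla u|^2}u=u\,\|\nabla^2\ln u\|_{\mathsf F}^2.$$
Taking expectations along the path and summing over $j$ gives $\eta'(t)=\mathbb E\|D_t\|_{\mathsf F}^2$. By (a), $\eta(1/2)\le2b$. This proves the first bound.

Every nonnegative nondecreasing function $\Psi$ satisfies
$$\frac1a\int_0^a\big(\Psi(s+\tau)-\Psi(s)\big)\,ds\le\frac\tau a\Psi(1/4).\tag{13}$$
Taking $\Psi=\eta$ proves the second bound.

For the third bound, define
$$\Phi(D)=\max_{\|A\|_{\mathsf{op}}\le R}\big\{\langle A,D\rangle-\tfrac12\|A\|_{\mathsf F}^2\big\}.$$
The maximizer is the clipped matrix, and $0\le\Phi(D)\le\frac12\|D\|_{\mathsf F}^2$. Strong concavity in $A$ gives
$$\Phi(D_t)\ge\Phi(D_s)+\langle A_s,D_t-D_s\rangle+\tfrac12\|A_t-A_s\|_{\mathsf F}^2.$$
By (12), the middle term has mean at least $-R(\eta(t)-\eta(s))$. Hence $\Psi(t)=\mathbb E\Phi(D_t)+R\eta(t)$ satisfies
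$$\tfrac12\mathbb E\|A_t-A_s\|_{\mathsf F}^2\le\Psi(t)-\Psi(s),$$
and in particular it is nondecreasing. Some $t_*\in[1/4,1/2]$ has $\eta'(t_*)\le8b$. Thus $\Psi(1/4)\le\Psi(t_*)\le4b+2Rb\le6Rb$, and (13) completes the proof. $\square$

## C. Deterministic Encoders in Theorem 4.2

Assume that $m\ge Ld^3J$, and split the samples into three parts of size $\lfloor m/3\rfloor$. The first part is used to compute $\widehat C_k$ and $Q_k$.

**Removing the Gaussian sketch.** Divide the second part into $n$ groups of size $m_0=\lfloor m/(3n)\rfloor$. Let the columns of $W$ be the group sums divided by $\sqrt{m_0}$. They are independent and 1-sub-Gaussian, with covariance $C$. Define $T$ with $C$ in place of $\Sigma$, and condition on the first part. The events used in Section 7 still have probability $1-O(e^{-cn})$, and $\widehat T_{11}-T_{11}$ still has expected norm $o(\rho)$.

The noise in a column of $U$ has covariance at least $cI$. The probability that this column falls in a given set is therefore a function of the corresponding column of $W$ with uniformly bounded third directional derivatives. Replace the $m_0$ summands, one at a time, by Gaussian vectors with the same covariance. Since $\mathbb E|Z|^3=O(d^{3/2})$, each column of $U$ is within total variation distance
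$$p=O(d^{3/2}/\sqrt{m_0})=o(1)$$
of $\mathcal N(0,T)$.

Couple the columns independently to Gaussian ones, so that each pair $(y,y')$ differs with probability at most $p$. Let $S'$ be the sample covariance of the Gaussian columns. For a unit vector $v$, the variable $\zeta=\langle v,y\rangle^2-\langle v,y'\rangle^2$ is centered. Cauchy–Schwarz gives $\mathbb E|\zeta|^q\le\sqrt p\,O(1)^qq!$ for all $q\ge2$. Bernstein's inequality and a $1/4$-net of the sphere yield
$$\mathbb E\|S-S'\|_{\mathsf{op}}=O(p^{1/4}\rho+\rho^2)=o(\rho).$$
The map $S\mapsto\widetilde C$ is $O(1)$-Lipschitz on $\{\|S-T\|_{\mathsf{op}}\le c_1\}$. Thus (11) holds with $\Delta$ computed from $S'$, and the difference is absorbed into $F$.

**Shortening the remaining randomness.** Agent $k$ now uses only a seed that consists of its codebook and acceptance coins. The seeds of different agents are independent. We apply the sampling argument of Newman (1991).

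Round the entries of $w_k$ toward zero, to multiples of $n^{-3}$. This changes the law of $U$ by $O(n^{-2})$ in total variation. The joint input $(\widehat C_k,w_k)_{k\le K}$ now takes $e^{O(n^2\ln n)}$ values. An operator norm $n^{-1}$-net of the possible matrices $C$ obeys the same size bound.

For each agent, draw a list of $n_0=2^{\lceil6\log_2n\rceil}$ independent seeds. Fix an input and a net point, and average the loss over all choices of one seed per list. In the Frobenius case, divide the loss by $\sqrt d$. Changing one seed changes this average by at most $3/n_0$. By McDiarmid's inequality, the average exceeds its mean by $1/n$ with probability at most
$$\exp\big(-2n_0/(9Kn^2)\big)\le e^{-2n^3/9}.$$
A union bound gives fixed lists that work for all inputs and all $C$, at an extra cost of $3/n=o(\rho)$. Each agent now needs only a private uniform index into its list. It sends that index with $O(\log n)$ bits.

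**Extracting the indices from the data.** Assign to each agent its own $n$ pairs of samples from the third part. Following von Neumann (1951), each pair that differs on the agent's block yields a fair bit, given by the lexicographic order. An agent that obtains at least $\log_2n_0$ bits uses the first $\log_2n_0$ as its index. Otherwise it sends a flag.

For flagged agents, the server runs their encoders itself on all-zero data, and averages its output over their indices. This preserves positive semidefiniteness and the bound on the norm. Let $\Pi$ be the projection onto the coordinates of the unflagged agents. Given the flags, the remaining indices are independent and uniform, and they are independent of the first two parts. The law of $\Pi Z$ belongs to $\mathcal P$. By convexity of the loss, the output estimates $\Pi C\Pi$ within the bound already proved.

It remains to bound $C-\Pi C\Pi$. Let $q_k$ be the probability that two independent samples $Z,Z'$ differ on block $k$. By a Chernoff bound, the probability that some agent with $q_k\ge n^{-3/4}$ sends a flag is at most $ne^{-cn^{1/4}}=o(\rho)$.

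For any other agent, let $u$ and $v$ be unit vectors, with $u$ supported on block $k$. Hölder's inequality gives
$$2|u^\top Cv|=\big|\mathbb E\langle u,Z-Z'\rangle\langle v,Z-Z'\rangle\big|=O(q_k^{3/4})=O(n^{-9/16}).$$
When only such agents are flagged,
$$\|C-\Pi C\Pi\|_{\mathsf{op}}\le2\|(I-\Pi)C\|_{\mathsf{op}}=O(\sqrt K\,n^{-9/16})=o(\rho).$$
The encoders and the decoder are now deterministic, which completes the proof of Theorem 4.2. $\square$
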